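# The top eigenvalue of invariant random matrices with balanced power-law tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest eigenvalue of Cauchy $\beta$-ensembles deformed by a Hölder continuous potential. The limiting spectral measure is assumed to fill a neighbourhood of infinity, to have two comparable regularly varying tails of index $\alpha>0$, and to satisfy a natural upper bound on its density there. For every $\beta>0$ we prove that the rescaled extreme eigenvalues converge. The limit depends on the potential only through $\alpha$ and the ratio of the two tails. These laws take the place of the Fréchet law for this class of matrices. The exponent of their right tail does not depend on $\alpha$, while their left tail is $\exp[-(\beta c_\alpha+o(1))x^{-2\alpha}]$ with an explicit $c_\alpha$. The main step is a uniqueness theorem for the infinite log-gas in a power-law background.

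---

The maximum of $N$ independent variables with a regularly varying tail has a Fréchet limit, which remembers only the tail index. The eigenvalues of an invariant random matrix repel each other, so this theorem does not apply to them. At a square-root edge of the spectrum it is replaced by the Tracy–Widom laws [1]. We ask what replaces it when the spectrum has power-law tails. Earlier work falls into two groups.

1) For matrices with independent, sufficiently heavy-tailed entries, the extreme eigenvalues come from single entries and the Fréchet law survives [2].

2) For invariant ensembles, Majumdar, Schehr, Villamaina and Vivo [3] analysed the Cauchy ensemble. They found a central regime $\lambda_{\max}\sim N$ between two large deviation regimes, and predicted the tails of the central law by matching. That law is a gap probability of the $\mathrm{Sine}_\beta$ process [4], with a Painlevé representation at $\beta=2$ [5]. Invariant ensembles with other tail indices include the free Lévy matrices of [6], for which a new microscopic universality was proposed; see also [7].

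Under $\lambda\mapsto1/\lambda$, a tail of index $\alpha$ becomes an interior point where the density behaves like $|y|^{\alpha-1}$, with different amplitudes on the two sides. The bulk universality theorems for general $\beta$ [8, 9] require a smooth potential and a positive continuous density, which means $\alpha=1$ and equal amplitudes. At $\beta=2$, integrable methods also treat symmetric Freud weights with $\alpha<1$ [10] and analytic potentials with $\alpha=3$ [11]. Here we treat all $\alpha>0$, all positive amplitudes and all $\beta>0$.

Write
$$[x,x']=\frac{|x-x'|}{\sqrt{(1+x^2)(1+x'^2)}}$$
for the chordal distance on the circle $\mathbb R\cup\{\infty\}$. Let $Q$ be Hölder continuous on this circle, and let $s>-1/2$. We consider
$$P_{\rm joint}(\lambda_1,\dots,\lambda_N)\propto\prod_{i}\frac{e^{-\beta NQ(\lambda_i)}}{(1+\lambda_i^2)^{\beta(N-1)/2+1+s}}\prod_{j<k}|\lambda_j-\lambda_k|^\beta. \tag{1}$$
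For $\beta=1,2,4$ this is the eigenvalue law of an invariant matrix. The ensemble of [3] is $Q=0$, $s=0$. The limiting spectral measure $\mu$ is the probability measure minimising
$$-\iint\ln[x,x']\,d\mu\,d\mu+2\int Q\,d\mu .$$
Put $T(x)=\mu(x,\infty)$. We assume throughout:

**(H)** $T$ is regularly varying of index $-\alpha<0$, and $\mu(-\infty,-x)/T(x)\to\kappa\in(0,\infty)$. For some $x_0$, the support of $\mu$ contains $\{|x|\ge x_0\}$, and there $\mu$ has a density bounded by $CT(|x|)/|x|$.

The density need not be continuous, and the rest of the spectrum may have gaps and critical points.

Any measure with a bounded density satisfying (H) arises from the choice
$$Q(x)=\int\ln[x,x']\,d\mu(x')+\text{const}. \tag{2}$$
Examples are the Student laws and the free stable laws with two heavy tails [12]. At $\beta=2$, $s=0$, the latter give the free Lévy matrices.

**Summary of new results:** Choose $a_N$ with $NT(a_N)\to1$.

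**Theorem 1.** *Assume (H). For every $\beta>0$ and $s>-1/2$, the point process $\sum_i\delta_{a_N/\lambda_i}$ converges in law to a point process $X$ on $\mathbb R$ that depends only on $(\alpha,\kappa,\beta,s)$. In particular, for $x>0$,*
$$\mathbb P(\lambda_{\max}\le a_Nx)\longrightarrow F(x)=\mathbb P\big(X\text{ has no point in }(0,1/x)\big),$$
*and $F$ is a continuous distribution function on $(0,\infty)$.*

Theorem 3 below characterises $X$ intrinsically. The central regime joins the two large deviation regimes as follows.

**Theorem 2.** *Assume (H), and let $N\to\infty$ with $w=w_N$.*

*(i) There is $D=D(\alpha,\kappa,\beta,s)\in(0,\infty)$ such that, if $w/a_N\to\infty$,*
$$\mathbb P(\lambda_{\max}>w)\sim D\,(a_N/w)^{1+2s}.$$

*(ii) Suppose also that (2) holds, as it does when $\mu$ has full support. If $w\to\infty$ and $NT(w)\to\infty$, then*
$$\ln\mathbb P(\lambda_{\max}\le w)\sim-\beta c_\alpha\,(NT(w))^2,\qquad c_\alpha=\frac{\pi\alpha}{4}\left(\frac{\Gamma(\alpha+\frac12)}{\Gamma(\alpha+1)}\right)^2 .$$

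*(iii) For all values of the parameters,*
$$\ln F(x)\sim-\beta c_\alpha x^{-2\alpha}\quad(x\to0),\qquad 1-F(x)\sim Dx^{-1-2s}\quad(x\to\infty).$$

For the Cauchy ensemble, $a_N=N/\pi$ and $c_1=\pi^2/16$, in agreement with [3]. In general, at fixed $\beta$ and $s$, different indices $\alpha$ give different laws. The index is visible in the exponent of the left tail. On the right, the estimate $NT(w)$, which is correct for independent variables, has the wrong exponent unless $\alpha=1+2s$.

Several ingredients of the proof come from earlier work:

- The one-particle identity in Lemma 1 is adapted from Ameur [13].
- The Gibbs formalism follows [14], interpolation between boundary conditions follows [8], and Ward identities are used as in [15].
- Positive association of the ordered log-gas is proved in [16]. We combine it with Newman's covariance comparison [17].
- The logarithmic cutoff in Lemma 6 is of Mermin–Wagner type.

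The key point is that a distant boundary condition acts on the extreme eigenvalues only through one real number modulo one. This number is asymptotically uniform. As a result, the gas never has to be solved near the singular point.

**Coulomb gas estimates:** Write $\langle z\rangle=e+|z|$ and $\|h\|=\sup_y|h(y)|/\ln^2\langle y\rangle$.

Let $\sigma$ be a positive measure of mass $n$ on $\mathbb R$ with $\int\ln\langle t\rangle\,d\sigma<\infty$, and let $U(z)=\int\ln|z-t|\,d\sigma(t)$. Let $\omega$ be an absolutely continuous measure for which the gas
$$\prod_{j<k}|y_j-y_k|^\beta\prod_{j=1}^ne^{-\beta U(y_j)}\,\omega(dy_j) \tag{3}$$
can be normalised. Define
$$\xi=\sum_j\delta_{y_j}-\sigma,\qquad u(z)=\int\ln|z-t|\,d\xi(t),\qquad u_j(z)=u(z)-\ln|z-y_j|.$$
Given the other particles, $y_j$ has density $\pi_j=e^{\beta u_j}/\int e^{\beta u_j}d\omega$ with respect to $\omega$. Let $y_*$ be the particle nearest to $0$.

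**Lemma 1.** *Let $L\ge2$ and suppose $[-\frac12,0]\subset\operatorname{supp}\sigma$. Suppose that for all $y\in\mathbb R$ and $0<r\le1$,*
$$\begin{gathered}\sigma[y-r,y+r]\le\langle y\rangle^Lr^{1/L},\qquad\omega[y-1,y+1]\le\langle y\rangle^L,\\ \omega[y-r,y+r]\ge(r/\langle y\rangle)^L\quad\text{if }y\in\operatorname{supp}\sigma .\end{gathered} \tag{4}$$
*Then there are $C=C(\beta)$ and a random variable $J\ge0$ with $\mathbb Ee^J\le2$ such that, for all $R\ge1$ and all intervals $I\subset[-R,R]$,*
$$|\xi(I)|\le CL^C\big(J+\ln\langle R\rangle+\ln\langle y_*\rangle\big)\ln\langle R\rangle, \tag{5}$$
$$\sum_j\mathbb E\sup_{|z|\le R}\pi_j(z)\le\langle R\rangle^{CL^C}. \tag{6}$$

*Proof.* In this proof $\lesssim$ and $O(\cdot)$ hide factors $CL^C$. The first bound in (4) makes $U$ continuous. Together with neutrality and the logarithmic moment, it gives $u(z)=o(\ln|z|)$ at infinity.

*Step 1: small discs.* Put $\eta(y)=\langle y\rangle^{-C_0L^2}$, with $C_0$ large. Let $B$ be the disc of radius $\eta=\eta(y)$ about a real point $y$. By (4),
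$$0\le\int_B\ln\frac{2\eta}{|z-t|}\,d\sigma(t)\le1\qquad(z\in B).$$
Hence $0\le u_j-\ln|f|\le1$ on $B$ for some holomorphic $f$. The Schwarz lemma then gives, for $t\ge0$,
$$u_j\le u_j(y)+t\text{ on }B\quad\Longrightarrow\quad|u_j(z)-u_j(y)|\le2\text{ for }|z-y|\le e^{-t}\eta/12. \tag{7}$$

*Step 2: an upper bound.* Let $v(y)=\langle y\rangle^{-L-3}$ and $Z_j=\int e^{\beta u_j}v\,d\omega$. Let $\mathcal G$ be the Green function of $\mathbb C\setminus[-\frac12,0]$ with pole at infinity. It is $\frac12$-Hölder, and $\mathcal G-\ln\langle z\rangle$ is bounded.

Take $q=C_1C_0L^3$, with $C_1=C_1(\beta)$ large. The function $u_j-q\mathcal G$ is subharmonic off $\operatorname{supp}\sigma$ and tends to $-\infty$ at infinity. It therefore attains its maximum at some $y\in\operatorname{supp}\sigma$. For $C_0$ large, $q\mathcal G$ varies by at most $1$ on $B$, so (7) applies with $t=1$. With (4), this gives $Z_j\ge e^{\beta u_j(y)}\langle y\rangle^{-\beta q}$. Consequently
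$$\beta u_j(z)\le\ln Z_j+O(\ln\langle z\rangle)\qquad(z\in\mathbb C). \tag{8}$$

Conditioning on the other particles shows that
$$\mathbb E\big[v(y_j)Z_je^{-\beta u_j(y_j)}\big]=\mathbb Ev(y_j)\int v\,d\omega,$$
and $\int v\,d\omega\le e^{CL}$ by (4). Put $\bar v=1+\sum_j\mathbb Ev(y_j)$ and
$$J=\ln_+\frac{\sum_jv(y_j)Z_je^{-\beta u_j(y_j)}}{\bar v\int v\,d\omega}.$$
Then $\mathbb Ee^J\le2$. Writing $c_j=u_j(y_j)$ and $\ell(z)=J+\ln\bar v+\ln\langle z\rangle$, we obtain from (8)
$$u_j(z)-c_j\lesssim\ell(z)+\ell(y_j)\qquad\text{for all }j,z. \tag{9}$$

*Step 3: a lower bound.* By (7) and (9), $|u_j-c_j|\le2$ on a disc $B_j$ about $y_j$ whose radius $r_j<1$ satisfies $\ln(1/r_j)\lesssim\ell(y_j)$. Also, (9) gives $u(z)\le c_j+O(\ell(z)+\ell(y_j))$. Evaluating this on $\partial B_k$ and exchanging $j$ and $k$, we find
$$|c_j-c_*|\lesssim\ell(y_j),$$
where $c_*$ corresponds to $y_*$. Thus $u\ge c_*-q'\ell(y_j)$ on $\partial B_j$, for some $1\le q'\lesssim1$.

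Outside the union of the discs, $u+q'\ln|z-y_*|$ is superharmonic and tends to $+\infty$ at infinity. At a boundary point $z\in\partial B_j$ of this region we have $|z-y_*|\ge r_*$. Treating separately the case $\langle y_j\rangle\ge10\langle y_*\rangle$, we get
$$\ln|z-y_*|\ge\ln\langle y_j\rangle-O(\ell(y_*)).$$
The minimum principle gives $u(z)\ge c_*-O(\ell(y_*)+\ell(z))$ in the region. Inside $B_j$ we have $u\ge c_j-2+\ln|\operatorname{Im}z|$. Altogether,
$$|u(z)-c_*|\lesssim\ell(y_*)+\ell(z)+\ln_+(1/|\operatorname{Im}z|). \tag{10}$$

*Step 4: counting.* Let $I$ have endpoints $a<b$. Put $\eta=\eta(2R)$ and $r=(\eta^2+t^2)^{1/2}$, and set
$$f(x+it)=\chi\Big(\frac{x-a}r\Big)\chi\Big(\frac{b-x}r\Big)\chi_0(t/R).$$
Here $\chi_0$ is a smooth cutoff supported in $[-1,1]$ and equal to $1$ near $0$, and $\chi$ is a smooth step from $0$ to $1$. Placing the step in $[-1,0]$ or in $[0,1]$ makes $f|_{\mathbb R}$ a majorant or a minorant of $1_I$. In either case $\int|f-1_I|\,d\sigma\le2$.

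For each $t$ we have $\int|\Delta f(x+it)|\,dx\le C/r$. Since $2\pi\int f\,d\xi=\int_{\mathbb C}(u-c_*)\Delta f$, (10) yields
$$|\xi(I)|\lesssim(\ell(y_*)+\ln\langle R\rangle)\ln\langle R\rangle .$$

Apply this to the intervals $[k,k+1]$, noting that $|y_*|\le|k|+1$ if the interval is occupied. Summing against $v$ and taking expectations gives $\bar v\le e^{CL}(1+\ln\bar v)$. Hence $\ln\bar v\le CL$, and (5) follows. Finally, (6) follows from (8), because $\mathbb E\big[Z_j/\int e^{\beta u_j}d\omega\big]=\mathbb Ev(y_j)$. ∎

We now put (1) in the form (3). By weighted potential theory on the circle [18, Ch. I], $Q=Q_\mu+\zeta$, where $Q_\mu$ is the right side of (2), $\zeta\ge0$, and $\zeta=0$ on $\operatorname{supp}\mu$. Moreover, $Q_\mu$ is the largest minorant of $Q$ that is the potential of a probability measure plus a constant.

Comparing $Q_\mu$ with its rotations shows that it is Hölder. So are $\zeta$ and the harmonic extension of $Q_\mu$. It follows that $\mu$ gives mass at most $Cr^c$ to arcs of length $r$.

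For large $w$, set $y_i=w/\lambda_i$ and $K=NT(w)$, and suppose $K\ge1/2$. Then (1) becomes (3), where $\sigma$ is the image of $N\mu$ and
$$\omega(dy)=|y|^{2s}(1+y^2/w^2)^{\beta/2-1-s}e^{-\beta N\zeta(w/y)}\,dy. \tag{11}$$
Let $h$ be the primitive of $\xi$ that vanishes at $0$. All primitives are taken right-continuous.

**Corollary 2.** *This gas satisfies (4) with $L=C\ln(2+K)$. For each $p\ge1$, $(\mathbb E\|h\|^p)^{1/p}\le C_pL^C$.*

*Proof.* On $|y|\le cw$ the last factor of (11) equals $1$. There, (H) and Potter's bounds [19, Thm 1.5.6] give
$$\frac{d\sigma}{dy}\le CK\,\frac{\max(|y|^{\alpha/2},|y|^{2\alpha})}{|y|}. \tag{12}$$
For $|y|\ge cw/2$ we have $N\le K\langle y\rangle^C$, and the Hölder bounds on $\mu$ and $\zeta$ suffice. This proves (4).

If $|y_*|>w^2$, all eigenvalues lie in $[-1/w,1/w]$. The normalising integral of (1) is at least $e^{-CN^2}$ by Jensen's inequality. So this event has probability at most
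$$e^{CN^2}(2/w)^{\beta N(N-1)/2}\le e^{-N^2}.$$
Since $\|h\|\le N$ always, we may discard it.

Otherwise, let $R=\min(|y_*|,w)$, so that $\ln\langle y_*\rangle\le2\ln\langle R\rangle$. The interval $(-R,0)$ is empty. If $R\ge1$, its $\sigma$-mass is at least $cKR^{\alpha/2}$ by Potter's bounds. Then (5) forces $\ln\langle y_*\rangle\le C(1+J)$, and (5) again gives $\|h\|\le CL^C(1+J)$. ∎

**Right large deviation tail:** Take $w=a_N$ in (11), so that $L$ is bounded. On $|z|<2$ write $\pi_j=|f_j|^\beta e^{-\beta U_0}$. Here $f_j$ is holomorphic, and $U_0$ is the potential of $\sigma|_{[-2,2]}$, which is bounded and Hölder there uniformly in $N$. Cauchy's estimate gives
$$|\pi_j(y)-\pi_j(y')|\le C|y-y'|^c\sup_{|z|\le2}\pi_j\qquad(|y|,|y'|\le1).$$

Let $n_\varepsilon$ count the particles in $(0,\varepsilon)$, with $\varepsilon\le1$. Taking $y'=0$ and using (6), we get
$$\mathbb En_\varepsilon=\varepsilon^{1+2s}\big(D_N+O(\varepsilon^c)\big),\qquad D_N=\frac{\sum_j\mathbb E\pi_j(0)}{1+2s}\le C.$$
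The function $\pi_j$ vanishes at every other particle. Taking $y'$ to be such a particle gives $\mathbb E[n_\varepsilon;\,n_\varepsilon\ge2]=O(\varepsilon^{1+2s+c})$. Therefore, uniformly in large $N$ and $x\ge1$,
$$\mathbb P(\lambda_{\max}>a_Nx)=x^{-1-2s}\big(D_N+O(x^{-c})\big). \tag{13}$$
We show after the proof of Theorem 1 that $D_N$ has a positive limit.

**Left large deviation tail:** We prove Theorem 2(ii), so $\zeta=0$ and $w,K\to\infty$. In the variables $y=w/\lambda$, we need the probability that $(0,1)$ is empty.

Let $G$ be the Green function of the plane slit along $\mathbb R\setminus(0,1)$. Let $\sigma_0=\sigma|_{(0,1)}$ and $f=\int G(\cdot,t)\,d\sigma_0(t)$. Then $f\ge0$, and $f=0$ on the slits. Also
$$f(z)=\int\ln|z-t|\,d(\hat\sigma_0-\sigma_0)(t),$$
where the balayage $\hat\sigma_0$ has density
$$\frac1\pi\int_0^1\sqrt{\frac{y(1-y)}{t(t-1)}}\,\frac{d\sigma_0(y)}{|t-y|},\qquad t\notin[0,1].$$

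By (12), this density is $O(K\operatorname{dist}(t,\{0,1\})^{c-1})$ near the endpoints, for some $c>0$, and $O(K/t^2)$ at infinity. The functions $f/K$ are therefore equicontinuous. Regular variation gives $\sigma_0/K\to d(y^\alpha)$ weakly. With (12), it follows that $f/K$ converges uniformly and
$$K^{-2}\int f\,d\sigma_0\longrightarrow I_\alpha=\int_0^1\!\!\int_0^1G(y,t)\,d(y^\alpha)\,d(t^\alpha).$$

Tilting the gas by $\exp(-\beta\tau\sum_jf(y_j))$, with $0\le\tau\le1$, replaces $\sigma$ by the positive measure $\sigma+\tau(\hat\sigma_0-\sigma_0)$. The proof of Corollary 2 still applies. Indeed, (4) is preserved, the background only increases on the negative axis, and the tilt changes probabilities by a factor $e^{O(N^2)}$.

Approximating $\lim f/K$ uniformly by step functions, we get, uniformly in $\tau$,
$$\mathbb E_\tau\sum_jf(y_j)=(1-\tau)I_\alpha K^2+o(K^2).$$
Integration in $\tau$ gives
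$$\ln\mathbb Ee^{-\beta\sum_jf(y_j)}=-\tfrac\beta2I_\alpha K^2+o(K^2). \tag{14}$$

Let $n_1$ count the particles in $(0,1)$. Then
$$\mathbb P(n_1=0)=\mathbb E\big[e^{-\beta\sum_jf(y_j)}\big]\,\mathbb P_1(n_1=0),$$
so it remains to show that $\ln\mathbb P_1(n_1=0)=o(K^2)$.

Tilt $\mathbb P_1$ further by $e^{-tn_1}$, with $0\le t\le K$. This multiplies $\omega$ by $e^{-t}$ on $(0,1)$, where the background now vanishes. So (4) and Corollary 2 hold uniformly in $t$. The mean of $n_1$ is therefore at most $CL^C$ throughout, and $\mathbb E_1e^{-Kn_1}\ge e^{-CKL^C}$.

At $t=K$, (6) bounds the mean of $n_1$ by $e^{CL^C-K}\le\frac12$. Hence $\mathbb P_1(n_1=0)\ge\frac12e^{-CKL^C}$, as required.

*Evaluation of the action:* Put $y=\sin^2(\theta/2)$. This maps the strip $0<\operatorname{Re}\theta<\pi$ onto the slit plane, and for real arguments
$$G=\ln\left|\frac{\sin\frac{\theta+\theta'}2}{\sin\frac{\theta-\theta'}2}\right|=\sum_{k\ge1}\frac2k\sin k\theta\,\sin k\theta'.$$
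Let $b_k=\int_0^\pi\cos(k\theta)\sin^{2\alpha}(\theta/2)\,d\theta$. Integration by parts gives
$$I_\alpha=2\sum_kkb_k^2,\qquad(k+1+\alpha)b_{k+1}=(k-\alpha)b_k.$$
The recursion implies $kb_k\to0$ and
$$4\alpha kb_k^2=(k+\alpha)^2b_k^2-(k+1+\alpha)^2b_{k+1}^2.$$
The sum telescopes to $I_\alpha=\alpha b_0^2/2$. Since $b_0=\sqrt\pi\,\Gamma(\alpha+\frac12)/\Gamma(\alpha+1)$, we have $I_\alpha/2=c_\alpha$. This proves Theorem 2(ii). ∎

**The central part:** Let $m$ be the measure with density
$$\rho(y)=\alpha|y|^{\alpha-1}\big(1_{y>0}+\kappa1_{y<0}\big),$$
and let $M$ be its primitive with $M(0)=0$.

Given $K\ge1$, an interval $(a,b)\ni0$ and a positive measure $\nu$ of fixed charges on $\mathbb R\setminus(a,b)$, consider particles $a<x_1<\dots<x_n<b$ with density proportional to
$$\prod_{i<j}|x_i-x_j|^\beta\prod_i|x_i|^{2s}e^{\beta W(x_i)},\qquad W(x)=\int\ln\Big|1-\frac xt\Big|\,d(\nu-Km)(t). \tag{15}$$
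Here $h$ denotes a primitive of $\sum_i\delta_{x_i}+\nu-Km$ whose values outside $[a,b]$ are fixed. We always have $\|h\|<\infty$, so the integral defining $W$ converges after integration by parts.

Call a point process $X$ a *tempered Gibbs state* if it has the following two properties.

- The primitive $h$ of $X-m$ with $h(0)=0$ satisfies $\mathbb E\|h\|^p<\infty$ for all $p$.
- For every $R$, given the configuration $\nu$ outside $(-R,R)$ and the number of points inside, the inside points have law (15) with $K=1$.

**Theorem 3.** *For all $\alpha,\kappa,\beta>0$ and $s>-1/2$, there is exactly one tempered Gibbs state.*

*Existence.* Take any ensemble satisfying (H), and put $w=a_N$ in (11). The backgrounds converge vaguely to $m$. By Corollary 2, the configurations $X_N$ and the norms $\|h_N\|$ are tight. Along a subsequence, realise both as almost surely convergent.

By (6), the limit $X$ almost surely has no point at any given location. Hence $h_N\to h$ almost everywhere, and $\|h\|$ has all moments.

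For finite $N$, the conditional law in $(-R,R)$ has the form (15), with $\sigma$ in place of $m$ and an extra one-body factor that tends to $1$. The part of $W$ coming from $|t|\le R'$ converges uniformly on $[-R,R]$, by (12). For $R'\ge2R$, the remaining part is $O(\|h_N\|R\ln^2\langle R'\rangle/R')$.

The conditional laws therefore converge in total variation, so the law of $X$ is invariant under resampling from (15). Thus every subsequential limit is a tempered Gibbs state. It remains to prove uniqueness.

*The Ward identity.* Define
$$\Lambda g(x)=\mathrm{p.v.}\!\int\frac{g(x)-g(t)}{(x-t)^2}\,dt.$$
For smooth $g$ with compact support in $\mathbb R\setminus\{0\}$, put $\psi=g/(K\rho)$ and
$$T_g(x)=\mathrm{p.v.}\!\int\frac{g(t)}{x-t}\,dt+\int\frac{\psi(t)\,d\nu(t)}{t-x},\qquad T_g'(x)=\Lambda g(x)+\int\frac{\psi(t)\,d\nu(t)}{(t-x)^2}. \tag{16}$$

Suppose that $g$ is supported in $(a,b)$, or that $\nu$ has unit atoms at $a$ and $b$. The density (15) vanishes at collisions, and in the second case also at the walls. So integration by parts has no boundary terms. For $C^1$ observables $O$ it gives
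$$\mathbb E\sum_i\psi(x_i)\partial_iO=-\mathbb E[O\mathcal A], \tag{17}$$
where
$$\mathcal A=\frac\beta2\sum_{i,j}\mathcal D(x_i,x_j)+\sum_i(\beta\psi W'+\psi_1)(x_i),$$
$$\mathcal D(x,t)=\frac{\psi(x)-\psi(t)}{x-t},\qquad\psi_1=\Big(1-\frac\beta2\Big)\psi'+\frac{2s\psi}x.$$
In particular $\mathbb E\mathcal A=0$.

We have $\psi W'=\int\mathcal D(\cdot,t)\,d(\nu-Km)(t)-T_g$. Completing the square and integrating by parts gives
$$\mathcal A=-\beta\sum_iT_g(x_i)+\mathcal E+\text{const},\qquad\mathcal E=\frac\beta2\iint\partial_x\partial_t\mathcal D\;h(x)h(t)\,dx\,dt-\int\psi_1'h. \tag{18}$$
The constant does not depend on the $x_i$. If $\psi$ is supported in $[-2,2]$, then $|\partial_x\partial_t\mathcal D|\le C\|\psi\|_{C^3}\langle x\rangle^{-2}\langle t\rangle^{-2}$. Hence
$$|\mathcal E|\le C\|\psi\|_{C^3}(1+\|h\|)^2. \tag{19}$$

*Influence of the walls.* Let $R$ be large. We use the coordinate $x=y/R$, in which the background is $Km$, and set
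$$K=R^\alpha,\qquad\delta=K^{-1/(\alpha+4)}.$$
Then $R\delta\to\infty$ and $K\delta^2\ge K^{1/2}$. Write $A\preceq B$ if $A\le(\ln K)^CB$ for large $K$. The exponent $C$ may depend on the parameters and on the exponents in the hypotheses.

Fix a smooth, compactly supported $\varphi\ge0$, and let
$$O=\exp\Big(-\sum_i\varphi(Rx_i)\Big).$$
The expectations of such observables determine the law of a point process.

Call the gas (15) a *box* if $\nu$ has unit atoms at $a$ and $b$, and
$$|a+1|+|b-1|\preceq1/K,\qquad|h(t)|\preceq\ln^2\langle t\rangle\quad(t\notin[a,b]).$$
Let $d=d(x)$ be the distance to $\{a,b\}$.

In a box, each moment of $\|h\|$ is $\preceq1$. To see this, apply Lemma 1 with $\sigma$ the multiple of $m|_{(a,b)}$ that has mass $n$, and with
$$\omega=1_{(a,b)}|x|^{2s}e^{\beta(W+U)}dx.$$
We have $|n-Km(a,b)|\preceq1$, and integration by parts gives $|W+U|\preceq1+|\ln d|$. We also have the upper bound $W+U\preceq1$. For this, treat the exterior within $1/K$ of the walls separately and use $\nu\ge0$ there. So (4) holds with $L\preceq1$, and (5) gives the claim.

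Now suppose that $g$ is supported in $\{\delta\le|x|\le2\}$ and $|g^{(k)}|\preceq\delta^{-k}$ for $k\le3$. Then $\|\psi\|_{C^3}\preceq K^{-1}\delta^{-\alpha-3}=\delta$. Let $O'$ be an observable with $\operatorname{Var}O'\preceq1$ and with $\partial_iO'=0$ whenever $|x_i|\ge\delta$. By (17)–(19), in any box,
$$\Big|\operatorname{Cov}\Big(O',\sum_iT_g(x_i)\Big)\Big|\preceq\delta. \tag{20}$$

**Lemma 4.** *There is $\gamma>0$ such that, in any box, every $V\in C^1(a,b)$ with*
$$|V'|\preceq\frac1{Kd^2}+\frac{\delta}{d(d+\delta)} \tag{21}$$
*satisfies $|\operatorname{Cov}(O,\sum_iV(x_i))|\preceq\delta^\gamma$.*

*Proof.* We construct a barrier at $b$, so for now $d=b-x$. For $0<\gamma\le\frac12$, let
$$g_0(t)=\operatorname{Re}\big(1-i(t-b)/\delta\big)^{-\gamma}.$$
This is comparable to $(1+|t-b|/\delta)^{-\gamma}$, with absolute constants. The operator $\Lambda$ is $-\pi$ times the vertical derivative of the harmonic extension. Therefore
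$$|\Lambda g_0(x)|\le C\gamma\,\delta^\gamma(d+\delta)^{-1-\gamma},$$
with $C$ absolute.

Let $g=\chi g_0$, where $\chi\ge0$ is a fixed cutoff equal to $1$ on $[\frac12,\frac32]$ and supported in $[\frac14,2]$. Then $\Lambda g=\Lambda g_0+O(\delta^\gamma)$.

Let $S(x)=\int\psi\,d\nu/(t-x)^2\ge0$ be the last term of (16). By the definition of a box, for $r\le1$ the mass $\nu[b,b+r]$ is at least $1$, and it differs from $Km[b,b+r]$ by $\preceq1$. Taking $r=d+\delta$ and then $r=d$, we find
$$S\ge c\,\delta^\gamma(d+\delta)^{-1-\gamma}\quad(d\le\tfrac1{10}),\qquad S\succeq\frac1{Kd^2}+\frac1d\quad(d\le\delta).$$
Here $c>0$ does not depend on $\gamma$. Fix $\gamma$ with $C\gamma\le c/2$.

For large $C'$, the derivative of $T_g(x)+C'\delta^\gamma x$ is then at least $S/2$ for $d\le\frac1{10}$, and at least $\delta^\gamma$ elsewhere. Add the analogous function for the wall $a$, and call the sum $B$. By (21), $|V'|\le L_0B'$ for some $L_0\preceq1$.

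Choose a smooth $\varphi_1$ whose derivative is compactly supported and at least $|\varphi'|$. Put $O^+=\sum_i\varphi_1(Rx_i)$. Then $O^+\pm O$ and $\sum_i(L_0B\pm V)(x_i)$ are increasing in every coordinate. The former are bounded. The latter are integrable, because the density is $O(d^\beta)$ at the walls.

The density (15) is log-supermodular on the ordered chamber, since $\partial_i\partial_j\ln|x_i-x_j|>0$. By the FKG inequality, increasing functions have nonnegative covariance [16]. Adding the two inequalities with opposite signs gives
$$\Big|\operatorname{Cov}\Big(O,\sum_iV(x_i)\Big)\Big|\le L_0\operatorname{Cov}\Big(O^+,\sum_iB(x_i)\Big).$$
The bound on $\|h\|$ shows that $O^+$ and $\sum_ix_i$ have variances $\preceq1$. With (20), the right side is $\preceq\delta+\delta^\gamma$. ∎

*Reduction to one parameter.* The Poisson kernel of $\Lambda$ on $(-1,1)$ is
$$P(x,t)=\frac1{\pi|t-x|}\sqrt{\frac{1-x^2}{t^2-1}},\qquad|x|<1<|t|.$$
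We use M. Riesz's formula [20] in the following form. Let $k$ vanish on $(-1,1)$, with $\|k\|<\infty$. Put $H=\int P(\cdot,t)k(t)\,dt$ on $(-1,1)$ and $H=0$ elsewhere. Then $\Lambda(k+H)=0$ on $(-1,1)$.

Cut $P(0,\cdot)$ off smoothly between $|t|=1+\delta^2$ and $|t|=1+2\delta^2$, and normalise. This gives a probability density $p$, supported in $|t|\ge1+\delta^2$, such that
$$\int|p-P(0,\cdot)|\ln^2\langle t\rangle\,dt\le C\delta,\qquad|p|+|tp'|\le C\delta^{-3}t^{-2}. \tag{22}$$
Set $k_\pm=\lfloor KM(\pm1)\pm\ln^4K\rfloor$.

**Proposition 5.** *There is a continuous function $\Phi_K:[0,1)\to[0,1]$ with the following property. Consider a box with $a\le-1$ and $b\ge1$, in which $h+KM$ equals $k_-$ at $a$ and $k_+$ at $b$. If $\theta=\int hp$ lies in $[0,1)$, then*
$$|\mathbb EO-\Phi_K(\theta)|\preceq\delta^\gamma.$$

*Proof.* Define $t_\pm$ by $KM(t_+)=k_+-\theta$ and $KM(t_-)=k_--1-\theta$. The *reference box* has $k_+-k_--1$ particles in $(-1,1)$, and
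$$\nu^{\rm ref}=\delta_{-1}+\delta_1+Km|_{\mathbb R\setminus(t_-,t_+)}.$$
With the same normalisation at the walls, its primitive $h^{\rm ref}$ equals $\theta$ outside $(t_-,t_+)$. Let $\Phi_K(\theta)$ be the expectation of $O$ in this box. We join the given box to it in two stages. All the intermediate gases are boxes.

First move the wall $b$, together with its unit charge, inwards to $1$. The density vanishes at the wall, so
$$\partial_b\mathbb EO=\beta\operatorname{Cov}\Big(O,\sum_i\frac1{b-x_i}\Big).$$
By Lemma 4, this is $\preceq K\delta^\gamma$ in absolute value. The wall travels a distance $\preceq1/K$, so $\mathbb EO$ changes by $\preceq\delta^\gamma$. Move $a$ to $-1$ in the same way. The value of $\theta$ is unchanged.

Next interpolate linearly between $\nu$ and $\nu^{\rm ref}$. The difference $k=h^{\rm ref}-h$ vanishes on $(-1,1)$, and satisfies $\|k\|\preceq1$ and $\int kp=0$. The derivative of $\mathbb EO$ along the interpolation is $\beta\operatorname{Cov}(O,\sum_iV(x_i))$, where $V=W^{\rm ref}-W$. By Riesz's formula,
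$$V'(x)=-\int\frac{k(t)\,dt}{(t-x)^2}=\Lambda k(x)=-\Lambda H(x).$$

The formula for $P$ gives $|H^{(j)}|\preceq d^{-j}$ for $j\le3$. By (22) and $\int kp=0$, we also have $|H(0)|\preceq\delta$.

With a smooth partition of unity at scale $\delta$, write $H=H_0+g+H_1$. The three terms are supported in $|x|\le2\delta$, in $\delta\le|x|\le1-\delta$, and in $1-2\delta\le|x|\le1$, respectively. We estimate their contributions to the covariance.

- For $H_0$, we have $|H_0^{(j)}|\preceq\delta^{1-j}$, so $|\Lambda H_0|\preceq\delta^2/(|x|+\delta)^2$. Up to a sign and a constant, its linear statistic is $\int_{-1}^1h\,\Lambda H_0$. This has standard deviation $\preceq\delta$.
- For $g$, we have $\Lambda g=T_g'$, because $g$ vanishes on the support of $\nu$. By (20), it contributes $\preceq\delta$.
- The function $H_1$ is $\preceq1$ and smooth at scale $d$. So $|\Lambda H_1|\preceq1/d$ everywhere, and $|\Lambda H_1|\preceq\delta/d^2$ for $d\ge4\delta$. By Lemma 4, it contributes $\preceq\delta^\gamma$.

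Integrating along the interpolation completes the proof. ∎

*Distribution of the parameter.* Return to the coordinate $y$. For a tempered Gibbs state, put $p_R(y)=p(y/R)/R$ and $\Theta=\int hp_R$.

**Lemma 6.** *As $R\to\infty$, the law of $\Theta$ modulo $1$ converges in total variation to the uniform law.*

*Proof.* Let $g(y)=\chi(\ln|y|/\ln R)$, where $\chi$ is smooth, equals $1$ on $[\frac34,\frac54]$ and is supported in $[\frac12,\frac32]$. Put $\psi=g/\rho$. Changing to logarithmic variables gives
$$\int g\Lambda g=\frac12\iint\frac{(g(y)-g(t))^2}{(y-t)^2}\,dy\,dt\le\frac C{\ln R}.$$
Also $|\Lambda g|\le C/|y|$ and $|(\Lambda g)'|\le C/y^2$.

Apply (17) and (18) to the conditional law in $(-R^2,R^2)$. The error $\mathcal E$ is linear in $\psi$. Split $\psi$ into dyadic pieces, and rescale each piece to apply (19). The piece at scale $r\ge\sqrt R/2$ contributes at most $Cr^{-\alpha}(1+\|h\|)^2\ln^4r$. Hence $\mathbb E\mathcal E^2\to0$.

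Multiply (18) by $\mathcal A$, and use (17) with the observable $\sum_iT_g(y_i)$. Conditionally, this gives
$$\mathbb E\mathcal A^2=\beta\,\mathbb E\sum_i(\psi\Lambda g)(y_i)+\mathbb E[\mathcal E\mathcal A].$$
Using $2\mathcal E\mathcal A\le\mathcal E^2+\mathcal A^2$ and averaging over the exterior, we get
$$\mathbb E\mathcal A^2\le2\beta\int g\Lambda g-2\beta\,\mathbb E\int h\,(\psi\Lambda g)'+\mathbb E\mathcal E^2\longrightarrow0.$$
Here we used $|(\psi\Lambda g)'|\le C|y|^{-1-\alpha}1_{|y|\ge\sqrt R}$.

Modulo $1$, $\Theta$ is a smooth function of the particles, and
$$\sum_i\psi(y_i)\partial_i\Theta=-\sum_i(\psi p_R)(y_i)=-\int gp_R+\int h\,(\psi p_R)'.$$
The first term tends to $-1$. By (22), the second is at most $C\|h\|K^{-1}\delta^{-3}\ln^2R$ in absolute value, which tends to $0$ in $L^1$.

So for every $1$-periodic $C^1$ function $f$, (17) gives
$$|\mathbb Ef'(\Theta)|\le o(1)\,\big(\|f\|_\infty+\|f'\|_\infty\big),$$
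uniformly in $f$. Every continuous periodic function of mean zero is such an $f'$, with $\|f\|_\infty\le\|f'\|_\infty$. ∎

*Proof of uniqueness.* Take a tempered Gibbs state. Condition on the configuration outside $|y|<R(1+\delta^2)$ and on the number of points inside. This determines $h$ outside the interval up to one additive integer. It therefore determines $\tilde h=h-\lfloor\Theta\rfloor$ there, and also $\theta=\Theta-\lfloor\Theta\rfloor$.

Label each particle by the value of $\tilde h+M$ at its position. The inside labels form a range of integers known from the conditioning. Condition further on the inside particles with labels at most $k_-$ or at least $k_+$.

If $\|h\|\le\ln K$, then $|\tilde h(Rx)|\le C\ln^3K\,\ln^2\langle x\rangle$. In the coordinate $x$, the particles labelled $k_\pm$ then lie just outside $[-1,1]$, within $C\ln^4K/K$ of its ends. So, with probability tending to one, the conditioned data define a box of the kind in Proposition 5.

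Proposition 5 and Lemma 6 now give
$$\mathbb E\exp\Big(-\sum_{y\in X}\varphi(y)\Big)=\lim_{K\to\infty}\int_0^1\Phi_K(\theta)\,d\theta. \tag{23}$$
The right side is built from explicit finite-dimensional integrals and does not depend on the state. This proves Theorem 3. ∎

*Proof of Theorem 1.* The processes $\sum_i\delta_{a_N/\lambda_i}$ are tight, and every subsequential limit is the unique tempered Gibbs state $X$. The event $\{\lambda_{\max}\le a_Nx\}$ says that $(0,1/x)$ contains no point.

Almost surely $X$ has no point at any given location, so these probabilities converge and $F$ is continuous. Local finiteness gives $F(\infty)=1$. Since $\|h\|<\infty$, there are points on the positive axis, so $F(0+)=0$. ∎

*End of the proof of Theorem 2.* In (13), let $N\to\infty$ and then $x\to\infty$. This shows that $D_N$ converges to
$$D=\lim_{x\to\infty}x^{1+2s}(1-F(x)).$$

To see that $D>0$, choose $R$ such that $(-R,R)$ is occupied with positive probability. For any law (15) with $n\ge1$, the probability of a point in $(0,\varepsilon)$, divided by $\varepsilon^{1+2s}$, has a positive lower limit as $\varepsilon\to0$. Fatou's lemma gives $D>0$. This proves (i) and the right tail in (iii).

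For the left tail in (iii), Theorem 1 lets us use an ensemble that satisfies (2) and has the given $\alpha$ and $\kappa$. Given $x_k\to0$, apply (ii) with $w=a_{N_k}x_k$, where $N_k\to\infty$ sufficiently fast. Then $N_kT(w)\sim x_k^{-\alpha}$, and the claim follows. ∎

In summary, the three regimes found in [3] for Cauchy matrices extend to invariant ensembles with balanced power-law tails. Under (H), the central law is universal for every $\alpha>0$ and $\beta>0$, and it matches the right large deviation regime. Under the additional condition (2), it also matches the left one. One-sided and unbalanced tails are not covered. We obtain $F$ through the Gibbs state and (23), and do not have a closed formula for it in general.
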